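# An Exponential Lower Bound for Projection Methods for Complementarity Problems with Uniform $P$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods solve strongly monotone complementarity problems in a number of steps proportional to the condition number. We show that no polynomial bound is possible for uniform $P$-functions, even in the linear case. The methods considered combine earlier iterates and function values with scalar coefficients, chosen by an arbitrary translation invariant rule, and may project onto the nonnegative orthant. In the worst case over all dimensions, each of them needs $2^{\Omega(\kappa^{1/4})}$ steps to halve the error. Here $\kappa$ is the Lipschitz constant divided by a dimension-free version of the $P$-modulus. For coefficients fixed in advance, the bound holds with the usual modulus and in dimension at most $\kappa^{1/4}$. The proof rests on an explicit orthogonal $P$-matrix of order $n$ which has modulus at least $(n+1)^{-4}$ and an eigenvalue within $2\pi/n$ of $-1$. We complement the result by upper bounds with exponent $1/3$ for linear equations and $1/2$ for Lipschitz complementarity problems.

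**Key words.** complementarity problems, uniform $P$-functions, projection methods, continuation methods, lower complexity bounds, trigonometric interpolation.

**AMS (MOS) subject classifications.** 90C33, 65K15, 15B48.

**Abbreviated title.** Projection Methods for Uniform $P$-Functions.

## 1 Introduction

This paper is concerned with the cost of solving a complementarity problem whose underlying mapping is a uniform $P$-function. Such problems share much of the theory of strongly monotone ones. They are uniquely solvable [13], and Kanzow [7] showed that a noninterior continuation method converges globally and locally fast for them. Quantitative results are also available for methods which use the Jacobian. We mention the Levenberg–Marquardt bound of Ueda and Yamashita [20] and, for linear problems, the path-following bounds of Kojima et al. [9], which are polynomial in the dimension and the condition number. See [4, 12] for recent developments, and [3] for a polynomial smoothing method in conic programming.

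For strongly monotone problems, no Jacobian is needed. The extragradient method [10] uses only function values and projections, and it halves the error in $O(\kappa)$ steps, where $\kappa$ is the condition number [19]. Many related schemes are described in [5, Chapter 12]. One may therefore ask whether some scheme of this kind is efficient on the whole class treated in [7].

We show that none is. The rule for choosing step sizes may be adaptive and may use the entire history. Nevertheless, $2^{\Omega(\kappa^{1/4})}$ steps are necessary in the worst case, provided that the coefficients are scalars and the rule is translation invariant (Theorem 4.2). In this statement $\kappa$ is defined through a dimension-free modulus, and the dimension is large. For coefficients fixed in advance, the usual modulus and a dimension of at most $\kappa^{1/4}$ suffice (Theorem 4.3). In contrast, a gradient method which may also multiply by the transposed matrix needs only $O(\kappa^2)$ steps to halve its merit function on any linear problem of the class (Proposition 4.9).

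The reduction of such bounds to polynomial approximation on the spectrum is classical, see [15] and, for variational inequalities, [2]. It is also well known that a spectrum surrounding the origin is bad for transpose-free iterations [14]. The difficulty is to reconcile such a spectrum with a large $P$-modulus. By a theorem of Kellogg [8], the eigenvalues of a $P$-matrix of order $n\ge2$ make an angle of more than $\pi/n$ with the negative axis. The familiar matrices which come close to this angle are sums $\delta I_n+S$, where $S$ is a signed cyclic shift and $\delta<1$ is fixed. Their modulus is at most $2\delta^{n-1}$, as the vector $x_i=(-\delta)^{i-1}$ shows.

Our main tool is a shift by slightly less than one position, defined through trigonometric interpolation. It attains Kellogg's angle up to a factor of two, and its modulus is only polynomially small (Theorem 3.2). The interpolation estimate behind this is related to the bounds of Austin and Trefethen [1] for perturbed equispaced points.

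Section 2 contains the definitions, and Section 3 the construction of the matrix. The lower and upper bounds are proved in Section 4. Their limitations are discussed in Section 5.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I$ for the set $\{1,\dots,n\}$, $e$ for the vector of ones, and $\Pi$ for the projection onto $\Re^n_+$. We put $a_+:=\max\{a,0\}$. The imaginary unit is $\mathrm i$, and $\langle f\rangle$ is the mean value of a function $f$ over $[0,2\pi]$.

## 2 Background Material

**Definition 2.1** *Given $F:\Re^n\to\Re^n$, problem NCP(F) asks for a vector $x^*$ with*
$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*)^TF(x^*)=0.$$
*For $F(x)=Ax+q$ we write LCP$(q,A)$.*

**Definition 2.2** *Let $\gamma>0$. The mapping $F$*

*(a) is a uniform $P$-function with modulus $\gamma$ if, for all $x,x'\in\Re^n$,*
$$\max_{i\in I}\,(x_i-x_i')(F_i(x)-F_i(x'))\ge\gamma\|x-x'\|^2;$$

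*(b) has sum modulus $\gamma$ if, for all $x,x'\in\Re^n$,*
$$\sum_{i\in I}\big((x_i-x_i')(F_i(x)-F_i(x'))\big)_+\ge\gamma\|x-x'\|^2.$$

*If $F$ has Lipschitz constant $L$ and sum modulus $\gamma$, we call $\kappa:=L/\gamma$ a condition number of $F$.*

We apply the same terms to a matrix $A$ through the mapping $x\mapsto Ax$. Part (a) is the definition used in [7]. Both parts describe the same class, since (a) implies (b), and (b) implies (a) with modulus $\gamma/n$. The sum modulus is the appropriate quantity when different dimensions are compared. A strongly monotone mapping satisfies (b) with its monotonicity constant, whereas even the identity has modulus only $1/n$ in the sense of (a).

The next result is due to Moré [13].

**Lemma 2.3** *If $F$ is a continuous uniform $P$-function, then NCP(F) has exactly one solution.*

We study the following class of methods.

**Algorithm 2.4** *(Projection method)*

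*(S.0): Let $x^0\in\Re^n_+$ be given. Set $k=0$.*

*(S.1): Choose real numbers $\alpha_{kj},\beta_{kj}$ $(0\le j\le k)$ with $\sum_j\alpha_{kj}=1$, and put*
$$z^{k+1}:=\sum_{j=0}^k\alpha_{kj}x^j-\sum_{j=0}^k\beta_{kj}F(x^j).$$

*(S.2): Put either $x^{k+1}:=\Pi(z^{k+1})$ or $x^{k+1}:=z^{k+1}$.*

*(S.3): Set $k:=k+1$ and go to (S.1).*

A *projection method* is a rule which makes the choices in (S.1) and (S.2) as a function of $k,n,L,\gamma$ and of the vectors $x^j-x^0$ and $F(x^j)$, $j\le k$. This is what we mean by translation invariance. No continuity or computability of the rule is assumed. The method has *fixed coefficients* if the choices depend on $k,n,L,\gamma$ only.

Trial points count as iterates. Hence the class contains the basic projection method and the extragradient method, with or without line searches, as well as their inertial and anchored variants and Anderson acceleration. As in [7], iterates may leave the orthant.

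We shall need a standard fact about Chebyshev polynomials, cf. [17].

**Lemma 2.5** *Let $d\ge1$ be an integer and $0<\varepsilon\le1/(4d^2)$. There are points $\xi_0,\dots,\xi_d\in[\varepsilon,1]$ and weights $w_j\ge0$ with $\sum_jw_j=1$ such that*
$$\sum_{j=0}^dw_j\,r(\xi_j)^2\ge\frac14$$
*for every real polynomial $r$ of degree at most $d$ with $r(0)=1$.*

**Proof.** Let $T$ be the Chebyshev polynomial of degree $d$ for the interval $[\varepsilon,1]$, and let $\xi_0<\dots<\xi_d$ be the points where it alternately takes the values $\pm1$. Its maximum modulus on $[0,1]$ is $B:=|T(0)|$. Markov's inequality gives $|T'|\le2d^2B$ on $[0,1]$. Hence $B-1\le2d^2B\varepsilon\le B/2$, so that $B\le2$.

Lagrange interpolation yields numbers $c_j$ of alternating sign with $r(0)=\sum_jc_jr(\xi_j)$ for all $r$ of degree at most $d$. Taking $r=T$ shows that $\sum_j|c_j|=B$. With $w_j:=|c_j|/B$ and $r(0)=1$ we obtain
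$$\sum_jw_jr(\xi_j)^2\ge\Big(\sum_jw_j|r(\xi_j)|\Big)^2\ge B^{-2}\ge\frac14.\qquad\square$$

## 3 An Orthogonal $P$-Matrix

Let $m\ge2$ be even and $n:=2m-1$. Let $\mathcal T$ be the space of real functions
$$g(t)=\sum_{|l|<m}c_l\,e^{2\mathrm ilt}.$$
It has dimension $n$ and is invariant under translations. Put $t_j:=j\pi/n$ and $h:=\pi/(n+1)$.

A product of two elements of $\mathcal T$ involves only terms $e^{2\mathrm ilt}$ with $|l|<n$. Therefore
$$\sum_{j\in I}f(t_j+s)\,g(t_j+s)=n\langle fg\rangle\qquad(f,g\in\mathcal T,\ s\in\Re).\tag{1}$$
In particular, every $x\in\Re^n$ has the form $x_j=g(t_j)$ for exactly one $g\in\mathcal T$. We define the matrix $M\in\Re^{n\times n}$ by
$$(Mx)_j:=g(t_j+h),\qquad\text{that is,}\qquad M_{jk}=\frac{\sin n(t_j-t_k+h)}{n\sin(t_j-t_k+h)}.\tag{2}$$

A nonzero $g\in\mathcal T$ has at most $n-1$ zeros modulo $\pi$, so it cannot vanish in each of the $n$ disjoint intervals $[t_j,t_j+h]$. Thus $M$ is a $P$-matrix. The following lemma makes this argument quantitative.

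**Lemma 3.1** *Let $s\in\Re$ and $S(t):=\sin n(t-s)$. Let $\tau_j\in(s+t_j,\,s+t_{j+1})$ for $j\in I$. Then every $g\in\mathcal T$ satisfies*
$$\langle g^2\rangle\le n\,\max_{j\in I}\left(\frac{g(\tau_j)}{S(\tau_j)}\right)^2.$$

**Proof.** Define
$$\omega(t):=2^{n-1}\prod_{j\in I}\sin(t-\tau_j),\qquad \rho_j:=\frac{S(\tau_j)}{\omega'(\tau_j)}.$$
Both $S(\tau_j)$ and $\omega'(\tau_j)$ are nonzero and alternate in sign with $j$. So all $\rho_j$ have the same sign.

The functions $S$ and $\omega$ are combinations of the terms $e^{\mathrm ikt}$ with $k$ odd and $|k|\le n$. In both, the coefficients of $e^{\pm\mathrm int}$ have absolute value $1/2$. Consequently $S/\omega$ is a rational function of $e^{2\mathrm it}$ whose values at $0$ and $\infty$ have absolute value one. Its only poles are the simple ones at the distinct points $e^{2\mathrm i\tau_j}$. Its partial fraction expansion therefore reads
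$$\frac{S(t)}{\omega(t)}=c+\sum_{j\in I}\rho_j\cot(t-\tau_j)\tag{3}$$
with a real constant $c$. Letting $t\to\mathrm i\infty$ gives $|c-\mathrm i\sum_j\rho_j|=1$, and hence
$$\sum_{j\in I}|\rho_j|\le1.\tag{4}$$

Differentiation of (3) shows that
$$W:=S'\omega-S\omega'=-\omega^2\sum_{j\in I}\frac{\rho_j}{\sin^2(t-\tau_j)}.$$
In particular, $W$ does not change its sign. Integrating by parts, we get
$$\langle|W|\rangle=|\langle W\rangle|=2|\langle S'\omega\rangle|=2n\,|\langle\omega(t)\cos n(t-s)\rangle|\le n,\tag{5}$$
where the last step uses the size of the extreme coefficients of $\omega$.

The functions $\omega(t)/(\omega'(\tau_j)\sin(t-\tau_j))$ belong to $\mathcal T$ and form the Lagrange basis for the nodes $\tau_j$. Thus
$$g(t)=\omega(t)\sum_{j\in I}\frac{g(\tau_j)}{S(\tau_j)}\cdot\frac{\rho_j}{\sin(t-\tau_j)}.$$
Let $B:=\max_j|g(\tau_j)/S(\tau_j)|$. The Cauchy–Schwarz inequality and (4) give
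$$g(t)^2\le B^2\Big(\sum_j|\rho_j|\Big)\,\omega(t)^2\sum_j\frac{|\rho_j|}{\sin^2(t-\tau_j)}\le B^2|W(t)|.$$
Taking mean values and using (5) completes the proof. □

**Theorem 3.2** *The matrix $M$ from (2) has the following properties.*

*(a) $M$ is orthogonal, with eigenvalues $e^{\mathrm i\pi l/m}$, $|l|<m$.*

*(b) For all $x\in\Re^n$,*
$$\max_{j\in I}\,x_j(Mx)_j\ge\frac{\|x\|^2}{n^2(n+1)^2}.$$

*(c) There is a unit vector $v$ such that, for every integer $k\ge0$,*
$$v^TM^kv=\begin{cases}(-1)^{k/m}&\text{if }m\text{ divides }k,\\0&\text{otherwise.}\end{cases}$$

**Proof.** Orthogonality follows from (1). Translation by $h$ multiplies $e^{2\mathrm ilt}$ by $e^{2\mathrm ilh}=e^{\mathrm i\pi l/m}$. This proves (a).

For part (b), let $g\in\mathcal T$ interpolate $x$, and put
$$\mu:=\Big(\max_{j\in I}g(t_j)g(t_j+h)\Big)_+.$$
For each $j$ there is a point $\tau_j\in[t_j,t_j+h]$ with $g(\tau_j)^2\le\mu$. Indeed, if the product of the two end values is nonpositive, we take a zero of $g$. Otherwise we take the end point at which $|g|$ is smaller.

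Let $s:=-\pi/(2n(n+1))$. Then
$$\frac{\pi}{2(n+1)}\le n(\tau_j-s)-j\pi\le\pi-\frac{\pi}{2(n+1)}.$$
So Lemma 3.1 applies, and
$$|S(\tau_j)|\ge\sin\frac{\pi}{2(n+1)}\ge\frac1{n+1}.$$
Together with (1), this yields $\|x\|^2=n\langle g^2\rangle\le n^2(n+1)^2\mu$, which is (b).

For part (c), let $g$ be the sum of the $m$ functions $e^{2\mathrm ilt}$ with $l$ odd and $|l|<m$. Let $v$ be the normalized vector of its values at the points $t_j$. By (1),
$$v^TM^kv=\frac{\langle g(t)g(t+kh)\rangle}{\langle g^2\rangle}=\frac1m\sum_{l\text{ odd},\ |l|<m}e^{\mathrm i\pi lk/m}.$$
Since $m$ is even, the numbers $e^{\mathrm i\pi l/m}$ in this sum are exactly the $m$-th roots of $-1$. The assertion follows. □

Thus $M$ has an eigenvalue at the angle $\eta=\pi/m$ from the negative axis, and a modulus of order at least $\eta^4$. The next lemma shows that no matrix of norm one can do better than $\eta^3$.

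**Lemma 3.3** *Let the real matrix $A$ have sum modulus $\gamma$, and let $\lambda=-|\lambda|e^{\mathrm i\eta}$ with $|\eta|\le\pi$. Then every complex vector $z$ satisfies*
$$\|Az-\lambda z\|\ge\Big(\gamma-\frac{|\lambda|\,|\eta|^3}{3\pi}\Big)\|z\|.$$

**Proof.** Put $w:=Az-\lambda z$ and $x:=\operatorname{Re}(e^{\mathrm it}z)$, so that $Ax=\operatorname{Re}(e^{\mathrm it}\lambda z)+\operatorname{Re}(e^{\mathrm it}w)$. A direct integration gives
$$\big\langle(-\cos t\,\cos(t+\eta))_+\big\rangle=\frac{\sin|\eta|-|\eta|\cos\eta}{2\pi}\le\frac{|\eta|^3}{6\pi}.$$
We average the inequality $\gamma\|x\|^2\le\sum_j(x_j(Ax)_j)_+$ over $t$, and estimate the terms containing $w$ by the Cauchy–Schwarz inequality. The result is
$$\frac\gamma2\|z\|^2\le\frac{|\lambda|\,|\eta|^3}{6\pi}\|z\|^2+\frac12\|z\|\,\|w\|.\qquad\square$$

## 4 Projection Methods

We use positive multiples $aM$ with $a\in[1/2,1]$. They are all about as well conditioned as $M$. By Theorem 3.2 (c), however, a projection method has to cope with the powers $a^m$, which fill an interval of exponentially large ratio.

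**Lemma 4.1** *Let $\kappa\ge512$, and let $m$ be the largest even integer with $32m^4\le\kappa$. Let $M$ and $v$ be as in Theorem 3.2, and put $d:=2^{m/2-1}$. Then:*

*(a) For $a\in[1/2,1]$, the matrix $aM$ has norm at most one and modulus $1/\kappa$. Its order is at most $\kappa^{1/4}$.*

*(b) There are numbers $a_0,\dots,a_d\in[1/2,1]$ and weights $w_j\ge0$ with $\sum_jw_j=1$ such that*
$$\sum_{j=0}^dw_j\|p(a_jM)v\|^2\ge\frac14$$
*for every real polynomial $p$ with $p(0)=1$ whose degree is at most*
$$T(\kappa):=2^{\kappa^{1/4}/5-1}.$$

**Proof.** We have $2n^2(n+1)^2\le32m^4\le\kappa$ and $n<2m\le\kappa^{1/4}$. So (a) follows from Theorem 3.2.

For (b), apply Lemma 2.5 with $\varepsilon=2^{-m}=1/(4d^2)$, and put $a_j:=\xi_j^{1/m}$. Since $m>(\kappa/32)^{1/4}-2$, we have $T(\kappa)\le2^{m/2}\le md$. Given $p(\lambda)=\sum_kp_k\lambda^k$, define
$$r(\xi):=\sum_k(-1)^kp_{km}\,\xi^k.$$
Then $r(0)=1$, and $r$ has degree at most $d$. Theorem 3.2 (c) gives
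$$\|p(a_jM)v\|\ge|v^Tp(a_jM)v|=|r(\xi_j)|.$$
The assertion now follows from Lemma 2.5. □

We come to the main result.

**Theorem 4.2** *For every $\kappa\ge512$ there is a normal matrix $A$, with singular values in $[1/2,1]$ and sum modulus $1/\kappa$, which has the following property. For every projection method there are a vector $q$ and a starting point $x^0$ such that the solution $x^*$ of LCP$(q,A)$ satisfies $\|x^0-x^*\|=1$ and*
$$\|x^k-x^*\|\ge\frac12\qquad\text{for all }k\le2^{\kappa^{1/4}/5-1}.$$

**Proof.** With the notation of Lemma 4.1, let
$$A:=\operatorname{diag}(a_0M,\dots,a_dM),\qquad u:=(\sqrt{w_0}\,v,\dots,\sqrt{w_d}\,v).$$
Then $A$ is normal, its singular values are the numbers $a_j$, and $\|u\|=1$. Adding the inequalities of Lemma 4.1 (a) over the blocks shows that $A$ has sum modulus $1/\kappa$.

For $R\ge1$ put
$$x^0:=Re,\qquad x^*:=x^0-u,\qquad q:=-Ax^*.$$
Then $x^*\ge0$ and $F(x^*)=0$, so $x^*$ is the unique solution. Moreover, $F(x)=A(x-x^0+u)$.

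First run the method with all projections omitted. By induction, the vectors $x^k-x^0$ and $F(x^k)$, and therefore all choices made by the method, do not depend on $R$. We now take $R$ larger than $\|x^k-x^0\|$ for all $k\le T(\kappa)$. These iterates are then positive. Hence the actual run coincides with the run without projections for $k\le T(\kappa)$.

In this range, the condition $\sum_j\alpha_{kj}=1$ gives
$$x^{k+1}-x^*=\sum_{j=0}^k\alpha_{kj}(x^j-x^*)-\sum_{j=0}^k\beta_{kj}A(x^j-x^*).$$
It follows that $x^k-x^*=p_k(A)u$ for a real polynomial $p_k$ of degree at most $k$ with $p_k(0)=1$. Lemma 4.1 (b) yields
$$\|x^k-x^*\|^2=\sum_jw_j\|p_k(a_jM)v\|^2\ge\frac14.\qquad\square$$

The order of $A$ is exponential in $\kappa^{1/4}$. This cannot be avoided for examples of this type, since GMRES solves a linear system of order $N$ in at most $N$ iterations. For fixed coefficients, a single block is enough.

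**Theorem 4.3** *Let $\kappa\ge512$ and $k\le2^{\kappa^{1/4}/5-1}$. For every projection method with fixed coefficients there are a problem LCP$(q,A)$ and a starting point such that*

*(a) $A$ has order at most $\kappa^{1/4}$, norm at most one, and modulus $1/\kappa$ in the sense of Definition 2.2 (a);*

*(b) $\|x^0-x^*\|=1$ and $\|x^k-x^*\|\ge1/2$.*

**Proof.** Consider the coefficients used for $n=2m-1$, $L=1$ and $\gamma=1/\kappa$. They determine the polynomial $p_k$ of the preceding proof, independently of the matrix. By Lemma 4.1 (b), there is an index $j$ with $\|p_k(a_jM)v\|\ge1/2$. Take $A:=a_jM$ and $u:=v$, and choose $x^0$ and $q$ as before. □

Separate step sizes for the individual coordinates do not help if they are prescribed in advance.

**Corollary 4.4** *Let $\kappa$ and $k$ be as in Theorem 4.3. Suppose that the fixed coefficients $\alpha_{lj},\beta_{lj}$ $(j\le l<k)$ are diagonal matrices, with $\sum_j\alpha_{lj}$ equal to the identity and with entries bounded independently of the dimension. Then, in every sufficiently large dimension, there are a linear problem with $L=1$ and sum modulus $1/\kappa$ and a starting point such that $\|x^0-x^*\|=1$ and $\|x^k-x^*\|\ge1/3$.*

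**Proof.** Each coordinate has its own list of coefficients, and these lists lie in a fixed compact set. Take $n$ lists, and run the method without projections for the matrix $aM$ and the initial error $v$. The maximum over $a\in[1/2,1]$ of the norm of the $k$-th error is a continuous function of the lists. It is at least $1/2$ when the lists coincide. By uniform continuity, it is at least $1/3$ when they are sufficiently close to each other.

In large dimension, some $n$ coordinates have lists that close. We use $aM$ on these coordinates, and the identity with zero initial error on the others. The projections are made inactive as in Theorem 4.2. □

We next show that an exponential of a power of $\kappa$ is the correct type of growth. For this purpose we nest the proximal point iteration [18]. Let $0=\sigma_0<\sigma_1<\dots<\sigma_\ell$ be given, and put $\delta_l:=\sigma_l-\sigma_{l-1}$.

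**Algorithm 4.5** *(Nested proximal steps $N_l(x,b)$, $0\le l\le\ell$)*

*(S.0): If $l=\ell$, return $\Pi((b-F(x))/\sigma_\ell)$.*

*(S.1): Compute $x':=N_{l+1}(x,\,b+\delta_{l+1}x)$.*

*(S.2): Return $N_{l+1}(x',\,b+\delta_{l+1}x')$.*

A *sweep* is the map $x\mapsto N_0(x,0)$. Whenever level $\ell$ is reached in a sweep, $b/\sigma_\ell$ is a convex combination of earlier iterates. So a sweep consists of $2^\ell$ steps of a projection method with fixed coefficients.

We call $(x,y)$ *complementary* if $x,y\ge0$ and $x^Ty=0$. The symbol $\Delta$ denotes the difference of a quantity at two such pairs.

**Lemma 4.6** *Let $F$ have Lipschitz constant $L\le\sigma_\ell/4$. Assume that any two complementary pairs satisfy*
$$\|\Delta F+\sigma_l\Delta x-\Delta y\|\ge5\delta_l\|\Delta x\|\qquad(1\le l\le\ell).\tag{6}$$
*If $(x,y)$ is complementary and $x':=N_0(x,0)$, then there is a complementary pair $(x',y')$ with*
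$$\|F(x')-y'\|\le\tfrac14\|F(x)-y\|.$$
*The same holds with $\Pi$ omitted, if complementary pairs are replaced throughout by the pairs $(x,0)$, $x\in\Re^n$.*

**Proof.** Put $r_{l,b}(x,y):=F(x)+\sigma_lx-y-b$. We show by downward induction that $N_l(\cdot,b)$, together with a suitable update of $y$, multiplies $\|r_{l,b}\|$ by at most $1/4$. Let $r:=r_{l,b}(x,y)$.

For $l=\ell$, put $y':=\sigma_\ell x'-b+F(x)$. Then $(x',y')$ is complementary, and its residual is $F(x')-F(x)$. We have $x=\Pi(x-y/\sigma_\ell)$ and $x'=\Pi(x-y/\sigma_\ell-r/\sigma_\ell)$. Hence $\|x'-x\|\le\|r\|/\sigma_\ell$, and the new residual has norm at most $\|r\|/4$.

For $l<\ell$, put $b':=b+\delta_{l+1}x$, so that $r_{l+1,b'}(x,y)=r$. By the induction hypothesis, (S.1) produces a pair whose residual $r':=r_{l+1,b'}(x',y')$ has norm at most $\|r\|/4$. From (6) we get
$$\delta_{l+1}\|x'-x\|\le\tfrac15\|r'-r\|\le\tfrac14\|r\|.$$
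Therefore $r_{l,b}(x',y')=r'-\delta_{l+1}(x'-x)$ has norm at most $\|r\|/2$. Step (S.2) gains another factor $1/2$.

Without $\Pi$, the same argument applies with $y=y'=0$. □

**Theorem 4.7** *Let $F$ have Lipschitz constant $L$ and sum modulus $\gamma$, and let $\kappa=L/\gamma$. Put $\sigma_l:=\gamma l^2/25$ and $\ell:=\lceil10\sqrt\kappa\,\rceil$. Then the point $x$ reached from $x^0\ge0$ after $j$ sweeps, that is, after $j2^\ell$ steps, satisfies*
$$\|x-x^*\|\le4^{-j}\,\|F(x^0)\|/\gamma.$$

**Proof.** Two complementary pairs satisfy $\Delta x_i\Delta y_i\le0$ for all $i$. Let $J:=\{i:\Delta x_i\Delta F_i>0\}$ and $w:=\Delta F+\sigma\Delta x-\Delta y$, where $\sigma\ge0$. Summing $\Delta x_iw_i$ over $J$ gives
$$\|w\|\,\|\Delta x_J\|\ge\gamma\|\Delta x\|^2+\sigma\|\Delta x_J\|^2.$$
Consequently,
$$\|w\|\ge\max\{\gamma,\,2\sqrt{\gamma\sigma}\}\,\|\Delta x\|.\tag{7}$$
Since $2\sqrt{\gamma\sigma_l}=2\gamma l/5\ge5\delta_l$ and $\sigma_\ell\ge4L$, Lemma 4.6 applies. We start with the pair $(x^0,0)$, and compare the final pair with $(x^*,F(x^*))$ by means of (7) for $\sigma=0$. □

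Our lower bound arises from linear problems whose constraints are inactive. In that situation the exponent $1/2$ can be lowered.

**Theorem 4.8** *Let $\|A\|\le1$, and let $A$ have sum modulus $\gamma=1/\kappa$. Put $\sigma_l:=\gamma(l/100)^3$ and $\ell:=\lceil200\kappa^{1/3}\rceil$. Apply Algorithm 4.5 without $\Pi$ to $F(x)=Ax+q$, and let $\bar x$ be the zero of $F$. Then the point $x$ reached after $j$ sweeps satisfies*
$$\|x-\bar x\|\le100\,\kappa\,4^{-j}\|x^0-\bar x\|.$$

**Proof.** A sweep multiplies the error by $p(A)$, where the polynomial $p$ depends only on the numbers $\sigma_l$. Let
$$K:=\{\lambda\in\mathbb C:\ |\lambda|\le2,\ \ |\lambda+\sigma_l|\ge5\delta_l\ \ (1\le l\le\ell)\}.$$
Note that $0\notin K$ and $8\le\sigma_\ell\le9$. For $\lambda\in K$, Lemma 4.6 applies to multiplication by $\lambda$ on $\mathbb C=\Re^2$. Hence $|p|\le1/4$ on $K$.

Suppose that $\lambda=-|\lambda|e^{\mathrm i\eta}$, $|\eta|\le\pi$, satisfies $|\lambda+\sigma_l|\le5\delta_l$. Since $5\delta_l\le15\sigma_l/l$, we have $|\lambda|\le16\sigma_l$ and $|\eta|\le15\pi/l$. The latter bound is trivial for $l\le15$, and otherwise it follows from $|\eta|\le\arcsin(15/l)$. Thus
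$$|\lambda|\,|\eta|^3\le16(15\pi/100)^3\gamma\le2\gamma.$$
By Lemma 3.3, the resolvent of $A$ at $\lambda$ exists and has norm at most $2\kappa$. The same bound holds for $|\lambda|\ge2$.

So the spectrum of $A$ lies in the interior of $K$. The boundary of $K$ consists of circular arcs of total length at most $2\pi(2+5\sigma_\ell)\le94\pi$. Cauchy's integral formula now gives $\|p(A)^j\|\le94\kappa\,4^{-j}$. □

For comparison, we record what the transposed matrix achieves. The argument is the usual one for merit functions, cf. [20]. Let
$$\varphi(a,b):=a+b-\sqrt{a^2+b^2}$$
be Fischer's function [6], which is the case $\mu=0$ of the function (16) in [7]. Put $\Phi_i(x):=\varphi(x_i,(Ax+q)_i)$ and $\Psi:=\frac12\|\Phi\|^2$. The zeros of $\Psi$ are the solutions of LCP$(q,A)$.

**Proposition 4.9** *Let $\|A\|\le1$, and let $A$ have sum modulus $1/\kappa$. The gradient method for $\Psi$, with a suitable absolute constant as step size, halves $\Psi$ in $O(\kappa^2)$ steps.*

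**Proof.** The function $\varphi^2$ is positively homogeneous of degree two and smooth away from the origin. Hence $\nabla\Psi$ is Lipschitz continuous with an absolute constant. Moreover, $\nabla\Psi=(D_a+D_bA)^T\Phi$ with nonnegative diagonal matrices $D_a,D_b$ whose sum has diagonal entries at least $2-\sqrt2>1/2$.

Let $w:=(D_a+D_bA)z$. If $z_i(Az)_i>0$, then $|w_i|\ge\frac12\min\{|z_i|,|(Az)_i|\}$. Therefore
$$\frac{\|z\|^2}{\kappa}\le2\sum_i|w_i|\,\big(|z_i|+|(Az)_i|\big)\le4\|w\|\,\|z\|.$$
So the least singular value of $D_a+D_bA$ is at least $1/(4\kappa)$, and $\|\nabla\Psi\|^2\ge\Psi/(8\kappa^2)$. As in Polyak [16], each gradient step thus multiplies $\Psi$ by at most $1-c/\kappa^2$, with an absolute constant $c>0$. □

## 5 Final Remarks

Strongly monotone mappings and uniform $P$-functions are interchangeable in the convergence theory of the continuation method of [7]. For the projection methods of Section 2, they are exponentially far apart. The worst-case number of steps needed for a fixed relative accuracy is $O(\kappa)$ in the first case. In the second it lies between $2^{\Omega(\kappa^{1/4})}$ and $2^{O(\kappa^{1/2})}$.

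We have not determined the exact exponent. For linear equations it lies between $1/4$ and $1/3$. This gap reflects the one between the powers $\eta^4$ in Theorem 3.2 and $\eta^3$ in Lemma 3.3.

The lower bounds concern a class of methods, and they do not apply to arbitrary algorithms. In particular, they do not cover diagonal scalings computed from the data, such as those in [4], or methods which first recover the Jacobian column by column. Our examples are easy for Newton's method. We do not know whether some algorithm solves every problem with a Lipschitz uniform $P$-function, to a fixed relative accuracy, with a number of evaluations polynomial in $n$ and $\kappa$. No smoothness of the Jacobian is assumed in this question, just as none beyond continuity is assumed in [7, 11].
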